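\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathsf m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Law}{\operatorname{Law}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title[Nonconvergence of zero-noise mean-field Adam]{Long-Time Nonconvergence of Zero-Noise Mean-Field Adam on Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

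\begin{document}

\begin{abstract}
Huffman and Cohen proved that zero-noise mean-field Adam approaches the set of equilibria under a condition on its averaging rates, and that it selects one equilibrium under a weighted \L{}ojasiewicz inequality.
We give two constructions that limit how far the second conclusion extends.
In the first, the initial law is standard Gaussian and the objective is a regularized square loss, convex in the law and built from analytic semialgebraic functions.
Given the parameters of Adam, a continuous vector field pointing into a ball, and an accuracy, we choose such a loss so that it tends to its global minimum while the test predictions follow an approximate trajectory of the field forever, in logarithmic time and outside a small set of times.
At every finite width the same dynamics converge.
For a rotating field, the infinite-width law has no limit, and with probability close to one a network of width $N$ still oscillates at times of order $N^5$.
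The second construction concerns the weight in the inequality.
When the second-moment rate is less than four times the momentum rate, the unweighted inequality with exponent $1/2$ implies convergence if the initial second-moment variable has a finite logarithmic moment of some order greater than one.
Whenever its first logarithmic moment is infinite, convergence fails for suitable initial positions on a displacement convex objective.
\end{abstract}

\maketitle

\section{Introduction}

Adam \cite{KB} combines momentum with a coordinatewise rescaling of the gradient.
For a wide two-layer network, its continuous-time model becomes an evolution equation for the law of a typical neuron.
Huffman and Cohen \cite{HC} recently proved that, without noise, this law approaches the set of equilibria throughout a sharp range of averaging rates.
Approaching a set is weaker than converging.
The difference matters for learning, since two minimizers of the training loss may give different predictions on a new input.

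In this paper, we show that the remaining motion along the equilibria can be made to approximate any prescribed inward flow, even when the loss is convex and analytic, the initialization is Gaussian, and the loss tends to its global minimum.

\subsection{From a set of equilibria to a single equilibrium}

Let $Q$ be an objective on probability laws with force $G$.
The system of \cite{HC} is
\begin{equation}\label{eq:adam}
\dot X_t=-\frac{M_t}{\sqrt{V_t+\varepsilon}},\qquad
\dot M_t=\rho_1(g_t-M_t),\qquad
\dot V_t=\rho_2(g_t^2-V_t),
\end{equation}
where $g_t=G(\nu_t,X_t)$, $\nu_t=\Law(X_t)$, and operations on vectors are coordinatewise.
If $K$ bounds the coordinates of $G$, the range in question is
\begin{equation}\label{eq:range}
\rho_2\leq4\rho_1\left(1+\frac{\varepsilon}{K^2}\right).
\end{equation}
Convergence to one equilibrium is obtained in \cite{HC} under either of two further hypotheses.
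One is that the relevant critical laws form a totally disconnected set.
The other is a \L{}ojasiewicz inequality in which the squared force is weighted by $(V_t+\varepsilon)^{-1/2}$.

For finitely many neurons, the inequality is automatic when the loss is analytic and coercive, and the weight is immaterial.
We ask whether analyticity still gives convergence at infinite width under natural conditions on the loss and the initialization, and when the weight can still be ignored.

\subsection{Main contributions}

\begin{enumerate}[label=\textup{(\roman*)}]
\item \textit{Prescribed dynamics near the global minimizers.}
Fix $\rho_1,\rho_2,\varepsilon>0$, a continuous vector field $F$ pointing into the unit ball of $\RR^n$, and an accuracy $\eta$.
Theorem~\ref{thm:main} constructs an analytic semialgebraic regularized square loss with $3n+1$ training inputs for which \eqref{eq:range} holds.
From the standard Gaussian law and zero memory, the loss tends to its global minimum.
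Meanwhile $n$ test predictions, as functions of $\log t$, stay within $\eta$ of an $\eta$-approximate trajectory of $F$, except on a set of measure at most $\eta$.
This persists for all nearby Gaussian initial laws.
\item \textit{Lower bounds in the width.}
For the same loss, the dynamics converge at every finite width $N$.
With probability close to one, however, a randomly initialized network follows the field up to times of order $N^5$.
For a rotating field, Corollary~\ref{cor:cycle} shows that its trajectory then has length at least $c\log N$, and that no finite width approximates the infinite-width test prediction uniformly in time.
\item \textit{A critical logarithmic moment.}
Let $\rho_2<4\rho_1$ and assume the unweighted \L{}ojasiewicz inequality with exponent $1/2$.
Theorem~\ref{thm:log} gives convergence if $\EE\log^a(2+|V_0|)<\infty$ for some $a>1$.
For every scalar $V_0$ with $\EE\log(2+V_0)=\infty$, it gives a nonconvergent solution for a displacement convex objective.
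\end{enumerate}

The loss in (i) is designed for the purpose, and its number of parameters per neuron is not explicit.
We make no claim about the particular network studied in \cite{HC}.
The force in (i) is small compared with $\sqrt\varepsilon$, so the effect does not come from adaptivity.
The effect in (iii) does.

The proof of (i) has three stages.
First, we give each neuron many coordinates that move in a double well with a very flat barrier.
A Gaussian law leaves mass of order $t^{-1/5}$ on each barrier, and the training residuals control the rate at which it leaves.
Second, the residuals are linear combinations of these same masses.
This feedback closes into a finite-dimensional equation in logarithmic time, whose right-hand side can approximate any continuous field.
Third, further coordinates lie on circles of minimizers and feel a force quadratic in the residuals.
Its square is not integrable in time, so finite energy dissipation compels these coordinates to follow the slow dynamics.

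\subsection{Related work}

\textit{Nonconvergent gradient flows.}
Bounded trajectories of analytic gradient flows converge in finite dimensions \cite{Loj}, while smooth ones need not \cite{AMA}.
The closest earlier work is that of Park and Pego \cite{PP} on a nonlocal gradient flow with a mass constraint.
They prove convergence for solutions with finitely many values and construct a nonconvergent solution with infinitely many values, even for a cubic nonlinearity.
The idea that small masses delayed at an unstable state can move a system along a continuum of equilibria is theirs.
Isobe \cite{Iso} gives a related example in a continuous-depth learning model.
In \cite{PP}, the oscillation is encoded in specially constructed initial data, and our proof of (iii) is in that spirit.
In (i), the initial law is Gaussian, the energy is convex in the law, and feedback generates motion that can be prescribed.
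With nondegenerate diffusion on the torus, by contrast, analyticity gives convergence of bounded solutions \cite{CJS}.

\textit{Mean-field training dynamics.}
Chizat and Bach \cite{CB} prove global optimality for certain two-layer models under a convergence assumption on the flow.
Our example shows that optimality in value does not in turn give convergence.
Glasgow and Bruna \cite{GB} obtain approximation by finite networks uniformly in time when the loss decays sufficiently fast.
Mourrat and Pillaud-Vivien \cite{MP} find oscillations in a mean-field descent--ascent flow, which is not a descent method.

\textit{Continuous-time models of Adam.}
The finite-dimensional convergence theory was developed in \cite{BG,BB}.
The periodic orbits of \cite[Proposition~2.11]{HC} lie outside \eqref{eq:range}, and the nonconvergent trajectories of \cite{WN} use decoupled weight decay.
Both phenomena already occur for a single particle.

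\textit{Realization of vector fields.}
Embedding prescribed dynamics in a fixed class of equations is a classical theme; see, for example, \cite{Tao}.
Our approximation lemma uses the duality argument of Cybenko \cite{Cyb} and differentiation with respect to the weights, as in \cite{LLPS}.

\subsection{Organization}

Section~\ref{sec:main} states the results.
Section~\ref{sec:construction} constructs the loss, and Section~\ref{sec:blocks} studies its two kinds of coordinates.
Sections~\ref{sec:tracking} and~\ref{sec:log} prove the two theorems.
Appendix~\ref{sec:density} proves the approximation lemma.

\section{Model and main results}\label{sec:main}

\subsection{Notation}

We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, $\mathcal W_1$ for the $1$-Wasserstein distance, and $\BB$ for the closed unit ball of $\RR^n$.
Positive constants $c,C$ may change between occurrences, and $a\asymp b$ means $cb\leq a\leq Cb$.
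We identify $\RR^2$ with $\CC$.
A solution of \eqref{eq:adam} has \textit{width $N$} if its probability space consists of $N$ equally likely points.
Its \textit{length} is $\int_0^\infty\|\dot X_t\|_2\dd t$.
Finite length implies that $X_t$ converges almost surely and that $\nu_t$ converges in $\mathcal W_1$.

\subsection{The dynamics and known results}

Throughout, $\EE|X_0|<\infty$ and $M_0=0$.

\begin{asmp}\label{asmp:Q}
The objective $Q$ is defined on laws on $\RR^d$ with a first moment and has tight sublevel sets.
Its force $G(\nu,x)$ is defined for all laws, has coordinates bounded by $K$, is jointly continuous for weak convergence, and is Lipschitz in $(\nu,x)$ for $\mathcal W_1$ and the Euclidean norm.
Along every curve $X\in W^{1,1}(0,T;L^1)$, the objective is absolutely continuous and
\[
\frac{\mathrm d}{\mathrm dt}Q(\Law(X_t))=\EE\bigl[G(\Law(X_t),X_t)\cdot\dot X_t\bigr].
\]
\end{asmp}

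Along a solution, set
\[
\mathcal A_t=\EE\sum_i\frac{M_{t,i}^2}{\sqrt{V_{t,i}+\varepsilon}},\qquad
\mathcal B_t=\EE\sum_i\frac{g_{t,i}^2}{\sqrt{V_{t,i}+\varepsilon}}.
\]
Suppose that $Q(\nu_t)\to q_\infty$.
The solution satisfies a \textit{weighted \L{}ojasiewicz inequality} if
\begin{equation}\label{eq:weighted}
\varphi'\bigl(Q(\nu_t)-q_\infty\bigr)\mathcal B_t^{1/2}\geq1
\end{equation}
for all large $t$ with $Q(\nu_t)>q_\infty$.
Here $\varphi$ is continuous and concave on some interval $[0,r)$, vanishes at zero, and has a continuous positive derivative on $(0,r)$.
We use the following results of \cite{HC}.

\begin{prop}[Huffman and Cohen]\label{prop:HC}
Let Assumption~\ref{asmp:Q} hold, and let $V_0$ take values in $[0,\infty)^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a unique global solution of \eqref{eq:adam}. It satisfies $|M_{t,i}|\leq K$ and $0\leq V_{t,i}-e^{-\rho_2t}V_{0,i}\leq K^2$.
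\item Under \eqref{eq:range}, the laws $\nu_t$ are tight, $\|g_t\|_2\to0$, and $Q(\nu_t)$ has a finite limit $q_\infty$.
\item If \eqref{eq:range} is strict, $V_0$ is bounded, and \eqref{eq:weighted} holds, then the solution has finite length.
\item If $\rho_2<4\rho_1$, there is a locally absolutely continuous function $\mathcal E_t\geq0$, tending to zero, with
\[
-\dot{\mathcal E}_t\geq c(\mathcal A_t+\mathcal B_t),\qquad
\bigl|\mathcal E_t-(Q(\nu_t)-q_\infty)\bigr|\leq C(\mathcal A_t+\mathcal B_t).
\]
\end{enumerate}
\end{prop}

In \cite{HC}, part (a) is Proposition~2.3 with Lemma~A.2, and part (b) is Theorem~2.9 with Corollary~2.10.
Part (c) is Theorem~2.15, and part (d) is Lemma~5.1, whose hypotheses are verified in Section~5.3 there.

\subsection{First main result: prescribed dynamics in logarithmic time}

\begin{defn}\label{def:model}
An \textit{algebraic model} with $n'$ training inputs and $n$ test inputs consists of real-analytic semialgebraic maps
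\[
\Phi\colon\RR^d\to\RR^{n'},\qquad\Psi\colon\RR^d\to\RR^n,\qquad U\colon\RR^d\to[0,\infty)
\]
with bounded first and second derivatives, such that $\Phi$ and $\Psi$ are bounded and $U(x)\geq c|x|-C$.
Its objective and test predictions are
\[
Q(\nu)=\frac12\left|\int\Phi\dd\nu\right|^2+\int U\dd\nu,\qquad f(\nu)=\int\Psi\dd\nu.
\]
\end{defn}

The coordinates of $\Phi(x)$ are the outputs of a neuron with parameters $x$ on the training inputs, with the labels subtracted, and $U$ is a regularizer.
The objective is convex in $\nu$.
It satisfies Assumption~\ref{asmp:Q} by \cite[Example~2.4]{HC}, with interaction $\Phi(x)\cdot\Phi(x')$.

\begin{defn}
Fix a continuous field $F\colon\BB\to\RR^n$, a point $p_0\in\BB$, and $\eta,t_0>0$.
A solution \textit{tracks $F$ on $[0,\tau_*)$} if there is a $C^1$ curve $p\colon[0,\tau_*)\to\BB$ such that
\[
|p(0)-p_0|\leq\eta,\qquad|p'(\tau)-F(p(\tau))|\leq\eta\quad\text{for all }\tau\in[0,\tau_*),
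\]
and $|f(\nu_{t_0e^\tau})-p(\tau)|\leq\eta$ for all $\tau\in[0,\tau_*)$ outside a set of Lebesgue measure at most $\eta$.
\end{defn}

The bound on the exceptional set refers to its total measure, also when $\tau_*=\infty$.

\begin{thm}\label{thm:main}
Let $\rho_1,\rho_2,\varepsilon,\eta>0$ and $|p_0|<1$.
Let $F\colon\BB\to\RR^n$ be continuous, with $F(p)\cdot p<0$ for $|p|=1$.
There are $d$, $t_0>0$, and an algebraic model with $3n+1$ training inputs and $n$ test inputs such that $\min Q=0$, \eqref{eq:range} is strict, and the following hold for $V_0=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\nu_0=N(0,I_d)$, then $Q(\nu_t)\to0$, every weak limit point of $\nu_t$ minimizes $Q$, and the solution tracks $F$ on $[0,\infty)$.
The same holds for every Gaussian law with mean and covariance sufficiently close to $0$ and $I_d$.
\item Every solution of finite width has finite length.
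\item For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all large $N$, the solution started from $N$ independent standard Gaussian positions tracks $F$ on $[0,5\log N-C_\alpha)$ with probability at least $1-\alpha$.
\end{enumerate}
\end{thm}

\subsection{Nonconvergence and dependence on the width}

\begin{cor}\label{cor:cycle}
For all $\rho_1,\rho_2,\varepsilon>0$ there are $t_0>0$ and an algebraic model with seven training inputs, satisfying \eqref{eq:range} strictly, whose first test prediction $f_1$ has the following properties for $V_0=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\nu_0=N(0,I_d)$, the objective tends to its minimum, but on every interval $[t,e^{10}t]$ with $t\geq t_0$ the prediction takes a value at least $1/4$ and a value at most $-1/4$.
Thus $\nu_t$ has no weak limit, and \eqref{eq:weighted} fails for every $\varphi$.
\item Every solution $\nu^N_t$ of finite width satisfies $\limsup_{t\to\infty}|f_1(\nu^N_t)-f_1(\nu_t)|\geq1/4$.
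\item For every $\alpha\in(0,1)$ there is $c>0$ such that, for large $N$ and independent standard Gaussian positions, the following holds with probability at least $1-\alpha$.
The oscillation in \textup{(i)} occurs for all $t_0\leq t\leq cN^5$, and the length is at least $c\log N$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} on $\RR^2=\CC$ with $F(p)=(1-4|p|^2+i)p$, $p_0=1/2$, and $\eta=1/20$.
The radial component of $F$ exceeds $\eta$ at $|p|=0.4$ and is less than $-\eta$ at $|p|=0.6$.
Hence the tracked curve stays between these circles, and its angular velocity lies in $[7/8,9/8]$.
Every $\tau$-interval of length $10$ therefore contains an interval of length one on which $\cos\arg p\geq3/4$, and another on which $\cos\arg p\leq-3/4$.
Each contains a nonexceptional time, at which $f_1\geq1/4$ or $f_1\leq-1/4$, respectively.

This proves the oscillation in (i) and (iii).
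The rest of (i) follows because $\Psi$ is bounded and continuous, and from Proposition~\ref{prop:HC}(c).
Part (ii) holds because $f_1(\nu^N_t)$ converges.
Finally, $\Psi$ is Lipschitz, so each oscillation contributes at least a fixed amount to the length.
\end{proof}

\subsection{Second main result: removing the adaptive weight}

The unweighted \L{}ojasiewicz inequality with exponent $1/2$ is
\begin{equation}\label{eq:PL}
Q(\nu_t)-q_\infty\leq C\|g_t\|_2^2\qquad\text{for all large }t.
\end{equation}
It involves only the position laws, and it implies \eqref{eq:weighted} when $V_0$ is bounded.
The qualitative theorem of \cite{HC} requires no moment of $V_0$.
Convergence under \eqref{eq:PL} does require one.

\begin{thm}\label{thm:log}
Let $\varepsilon>0$ and $0<\rho_2<4\rho_1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under Assumption~\ref{asmp:Q}, a solution satisfying \eqref{eq:PL} has finite length if $\EE\log^a(2+|V_0|)<\infty$ for some $a>1$.
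\item There is a displacement convex objective in dimension one, satisfying Assumption~\ref{asmp:Q}, with the following property.
For every random variable $V_0\geq0$ with $\EE\log(2+V_0)=\infty$, there is a function $X_0\in\{-\frac12,\frac12\}$ of $V_0$ for which the solution satisfies \eqref{eq:PL} but $\nu_t$ has no weak limit.
\end{enumerate}
\end{thm}

The critical order of the logarithmic moment is therefore one.
We do not decide whether a finite moment of order exactly one suffices.

\section{Construction of the objective}\label{sec:construction}

Fix the data of Theorem~\ref{thm:main}.
We choose an approximation accuracy $\delta$, then a finite family of ridge functions, then a coupling strength $\kappa$, and finally a tolerance $\delta_0$ for the initial law and a spatial scale $\sigma$.
Each small parameter may depend on the earlier choices.

\subsection{The two kinds of coordinates}

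For $z\in\RR$, let $w(z)=z(1+z^{10})^{-1/10}$ and
\[
\psi=(1-2w^{10})^2=\left(\frac{1-z^{10}}{1+z^{10}}\right)^2,\qquad
\omega=-\frac16w^6\psi,\qquad
u=(1+z^{20})^{1/20}\psi.
\]
All three functions have double zeros at $\pm1$.
Moreover $\psi(0)=1$, $\omega(0)=0$, and near zero
\begin{equation}\label{eq:taylor}
u'=-40z^9+O(z^{19}),\qquad\psi'=O(z^9),\qquad\omega'=-z^5+O(z^{15}).
\end{equation}
The identity $u'/u=-40z^9/(1-z^{20})+z^{19}/(1+z^{20})$ shows that $u'$ has the sign of $z(|z|-1)$.
Since $|u'|\to1$ at infinity,
\begin{equation}\label{eq:uprime}
|u'(z)|\asymp\min\{|z|^9,D(z),1\},\qquad D(z)=\bigl||z|-1\bigr|.
\end{equation}
Thus $u$ is a double well, $\psi$ detects mass on its barrier, and $\omega$ pushes that mass off.

For $y=\varrho e^{i\vartheta}\in\CC$, let
\[
h(y)=\frac{(\varrho^2-1)^2}{(1+\varrho^2)^{3/2}},\qquad
\chi(y)=\frac{y^2(\varrho^2-1)}{(1+\varrho^2)^2}=e^{2i\vartheta}\chi_0(\varrho),\qquad
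\Psi_0(y)=\Re\left(\frac{2y}{1+\varrho^2}\right)^8.
\]
The radial derivative $h'$ has the sign of $\varrho-1$ for $\varrho>0$, and
\begin{equation}\label{eq:hprime}
|h'|\asymp\min\{\varrho,|\varrho-1|,1\},\qquad|\chi|\leq C|h'|,\qquad|\nabla\chi|\leq C\min\{\varrho,1\}.
\end{equation}
On the annulus $A=\{3/4\leq\varrho\leq5/4\}$, we also have
\begin{equation}\label{eq:annulus}
|h'|\leq C|\chi_0|,\qquad\chi_0'=\frac{2\varrho(3\varrho^2-1)}{(1+\varrho^2)^3}\geq c.
\end{equation}

\subsection{Approximation of the vector field}

Let $P(r)$ be the standard Gaussian measure of $(-r,r)$.
Define $\mm(R)=P(R^{-1/4})$ for $R>0$ and $\mm(R)=1$ for $R\leq0$.
This function is smooth, positive, and nonincreasing, and $R^{1/4}\mm(R)\to\sqrt{2/\pi}$ as $R\to\infty$.
For $R\geq0$,
\begin{equation}\label{eq:m}
\mm(R)\asymp(1+R)^{-1/4},\qquad|\mm^{(k)}(R)|\leq C_k(1+R)^{-k-1/4}.
\end{equation}
For $a>0$ and $\ell\in\RR^n$ with $|\ell|\leq a/2$, set
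\[
\mathsf K_{a,\ell}(R,p)=\frac{\mm\bigl(R(a+\ell\cdot p)\bigr)}{\mm(R)}.
\]
It extends continuously to the compact set $[0,\infty]\times\BB$, with value $(a+\ell\cdot p)^{-1/4}$ at $R=\infty$.

\begin{lem}\label{lem:density}
Let $0<\lambda\leq1/2$.
Every continuous function on $[0,\infty]\times\BB$ that is constant on $\{0\}\times\BB$ is a uniform limit of linear combinations of the functions $\mathsf K_{a,\ell}$ with $|\ell|\leq\lambda a$.
\end{lem}

The proof is in Appendix~\ref{sec:density}.
To convert between $R$ and time, define
\[
\mathsf s(R)=\int_0^R\frac{\mathrm dr}{\mm(r)},\qquad\gamma(R)=\frac{R}{\mm(R)\mathsf s(R)}.
\]
Then $\gamma\geq1$, and $\gamma$ is continuous on $[0,\infty]$ with $\gamma(0)=1$ and $\gamma(\infty)=5/4$.
For $\delta\in(0,1/10)$, choose a continuous $\beta\colon[0,\infty]\to[0,1]$ that vanishes where $\mathsf s\leq1-3\delta$ and equals one where $\mathsf s\geq1-2\delta$.
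Set
\[
H(R,p)=(1-\beta(R))p_0+\beta(R)\bigl(p+\gamma(R)F(p)\bigr),\qquad
\widehat H(R,p)=\beta(R)\bigl(e^{\frac i4\arccos p_k}\bigr)_{k=1}^n.
\]
We have $|H|\leq B$ with $B=1+\sup\gamma\,\sup|F|$, independently of $\delta$.
Apply Lemma~\ref{lem:density} with $\lambda=1/(2B+2)$ to each real component.
We obtain $a_j>0$, $\ell_j,b_j\in\RR^n$, and $\hat b_j\in\CC^n$, for $0\leq j\leq J$, such that $|\ell_j|\leq\lambda a_j$ and
\begin{equation}\label{eq:approx}
\Bigl|\sum_jb_j\mathsf K_{a_j,\ell_j}-H\Bigr|\leq\delta,\qquad
\Bigl|\sum_j\hat b_j\mathsf K_{a_j,\ell_j}-\widehat H\Bigr|\leq\delta
\end{equation}
on $[0,\infty]\times\BB$.
Adding a term with zero coefficients, we may assume $(a_0,\ell_0)=(1,0)$.

\subsection{The model and its rescaling}

A neuron has parameters $x=(z_0,\dots,z_J,y_1,\dots,y_n)\in\RR^{J+1}\times\CC^n$, so $d=J+1+2n$.
Define
\begin{align*}
\Phi_0(x)&=\psi(z_0)+\sum_ja_j\omega(z_j)\in\RR,\\
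\Phi_1(x)&=\sum_jb_j\psi(z_j)+\sum_j\ell_j\omega(z_j)\in\RR^n,\\
\Phi_2(x)&=\sum_j\hat b_j\psi(z_j)+\bigl(\chi(y_1),\dots,\chi(y_n)\bigr)\in\CC^n,
\end{align*}
and
\[
\Phi=\sqrt\kappa\,(\Phi_0,\Phi_1,\Phi_2),\qquad
U=\sum_ju(z_j)+\sum_kh(y_k),\qquad
\Psi=\bigl(\Psi_0(y_k)\bigr)_{k=1}^n.
\]
This is an algebraic model with $3n+1$ training inputs.
Its objective vanishes on every law carried by the set where all $|z_j|$ and $|y_k|$ equal one.

Write $r_0$, $r_1$, and $e$ for the integrals of $\Phi_0$, $\Phi_1$, and $\Phi_2$ against $\nu$, and set $S=\sum_j\hat b_j\int\psi(z_j)\dd\nu$.
The components of the force are
\begin{equation}\label{eq:force}
\begin{aligned}
G^{z_j}&=u'(z_j)+\kappa c_j\omega'(z_j)+\kappa c_j'\psi'(z_j),\qquad c_j=a_jr_0+\ell_j\cdot r_1,\\
G^{y_k}&=\nabla h(y_k)+\kappa\nabla\Re\bigl(\bar e_k\chi(y_k)\bigr),
\end{aligned}
\end{equation}
where $c_j'$ is a fixed real-linear function of $(r_0,r_1,e)$.
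The features are bounded.
We may therefore choose $\kappa\leq\min\{\delta,\kappa_0\}$ so that
\begin{equation}\label{eq:kappa}
\kappa|c_j|,\ \kappa|c_j'|,\ \kappa|e_k|\leq\kappa_0\qquad\text{for every law},
\end{equation}
where $\kappa_0\leq1/4$ is an absolute constant, small enough for the estimates of Section~\ref{sec:blocks}.

The model in Theorem~\ref{thm:main} is obtained by composing $\Phi$, $\Psi$, and $U$ with $x\mapsto\sigma x$.
Its force bound is $O(\sigma)$, so \eqref{eq:range} is strict for small $\sigma$.
Given a solution $(X',M',V')$ for that model with time variable $t'$ and zero initial memory, set
\[
X=\sigma X',\qquad M=M'/\sigma,\qquad V=V'/\sigma^2,\qquad t=\sigma^2t'/\sqrt\varepsilon.
\]
With the force \eqref{eq:force} and $\hat\rho_i=\rho_i\sqrt\varepsilon/\sigma^2$, these variables satisfy
\begin{equation}\label{eq:scaled}
\dot X=-\frac{M}{\sqrt{1+\sigma^2V/\varepsilon}},\qquad
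\dot M=\hat\rho_1(g-M),\qquad\dot V=\hat\rho_2(g^2-V).
\end{equation}
The values of the objective and of the predictions are unchanged.
We work with \eqref{eq:scaled} in the next two sections.

\section{Estimates for individual coordinates}\label{sec:blocks}

Throughout this section, $\sigma$ is sufficiently small, independently of the initial law.

\subsection{Eliminating the momentum}

We use the standard corrected position $\widetilde X=X-M/\hat\rho_1$.
It satisfies $\widetilde X_0=X_0$ and, coordinatewise,
\begin{equation}\label{eq:corrected}
\bigl|\dot{\widetilde X}+g\bigr|=|M|\left(1-\frac1{\sqrt{1+\sigma^2V/\varepsilon}}\right)\leq\frac{\sigma^2}{2\varepsilon}|M|V.
\end{equation}

\begin{lem}\label{lem:energy}
We have $\int_0^\infty\|g_t\|_2^2\dd t\leq2Q(\nu_0)$.
\end{lem}

\begin{proof}
The force at $(\Law(\widetilde X),\widetilde X)$ differs from $g$ by at most $C\sigma^2\|M\|_2$ in $L^2$.
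Since $V$ is bounded, the chain rule and \eqref{eq:corrected} give
\[
\frac{\mathrm d}{\mathrm dt}Q(\Law(\widetilde X))\leq-\|g\|_2^2+\frac14\bigl(\|g\|_2^2+\|M\|_2^2\bigr).
\]
Also $\frac{\mathrm d}{\mathrm dt}\|M\|_2^2\leq\hat\rho_1(\|g\|_2^2-\|M\|_2^2)$, so $\int_0^T\|M\|_2^2\dd t\leq\int_0^T\|g\|_2^2\dd t$.
Integrate and use $Q\geq0$.
\end{proof}

Near the flat barriers we need errors that are small relative to $u'$.

\begin{lem}\label{lem:paths}
The following hold almost surely.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $Z$ is the $z_j$ coordinate of $X$, then $|Z-\widetilde Z|\leq\frac12\min\{|\widetilde Z|,D(\widetilde Z),1\}$ and
\begin{equation}\label{eq:z}
\dot{\widetilde Z}=-\theta_tu'(\widetilde Z)-\kappa c_j(t)\omega'(\widetilde Z),\qquad\tfrac12\leq\theta_t\leq\tfrac32.
\end{equation}
\item If $Y$ is the $y_k$ coordinate and $Y_0\neq0$, then $|Y_t|\leq|Y_0|+2$ for all $t$, and $Y_t\in A$ for $t\geq C(|Y_0|+|Y_0|^{-1})$.
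\end{enumerate}
\end{lem}

\begin{proof}
Let $x(t)$ be either $Z_t$ or $Y_t$, and let $g,M,V$ now denote the corresponding components.
By \eqref{eq:force} and \eqref{eq:kappa}, $|g|\leq E(x)$, where
\[
E(z)=C\min\{|z|^5,D(z),1\},\qquad E(y)=C\min\{|y|,1\}.
\]
Let $L$ be a Lipschitz constant for $E$, and take $\hat\rho_1,\hat\rho_2\geq8L$.
If $E(x(0))=0$, the coordinate stays at rest by uniqueness.
Otherwise, as long as $|M|\leq2E(x)$, we have $|\dot x|\leq2E(x)$, and hence $E(x(r))\leq e^{2L(t-r)}E(x(t))$ for $r\leq t$.
In particular $E(x(t))>0$.
Variation of constants gives
\[
|M_t|\leq\frac{\hat\rho_1}{\hat\rho_1-2L}E(x(t))<2E(x(t)),\qquad
\max_iV_{t,i}\leq\frac{\hat\rho_2}{\hat\rho_2-4L}E(x(t))^2\leq2E(x(t))^2.
\]
By continuity, these bounds hold for all times.
It follows that $E(x)\leq2E(\tilde x)$ and, by \eqref{eq:corrected},
\[
|x-\tilde x|\leq C\sigma^2E(\tilde x),\qquad|\dot{\tilde x}+g|\leq C\sigma^2E(\tilde x)^3.
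\]

The first bound gives the first assertion in (i).
Since $|\partial_zG^{z_j}|\leq C\min\{z^4,1\}$, the velocity of $\widetilde Z$ differs from $-G^{z_j}(\nu_t,\widetilde Z)$ by at most
\[
C\sigma^2\bigl(\min\{\widetilde Z^4,1\}E(\widetilde Z)+E(\widetilde Z)^3\bigr)\leq C\sigma^2|u'(\widetilde Z)|,
\]
where we used \eqref{eq:uprime}.
For small $\kappa_0$ we also have $\kappa_0|\psi'|\leq|u'|/4$.
This proves \eqref{eq:z}.

For (ii), the same bounds show that the velocity of $\widetilde Y$ differs from $-\nabla h(\widetilde Y)$ by at most $(C\kappa_0+O(\sigma^2))\min\{|\widetilde Y|,1\}$, with $C$ absolute.
By \eqref{eq:hprime}, whenever $\bigl||\widetilde Y|-1\bigr|\geq1/8$, the modulus $|\widetilde Y|$ moves toward one with speed at least $c\min\{|\widetilde Y|,1\}$.
It enters $[7/8,9/8]$ within the stated time and remains there.
Finally, $|Y-\widetilde Y|\leq1/8$.
\end{proof}

\subsection{The mass remaining on a barrier}

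Fix $j$, let $Z$ be the $z_j$ coordinate, and set
\[
I(t)=4\kappa\int_0^tc_j(r)\dd r,\qquad W_t=\widetilde Z_t^{-4}\in(0,\infty].
\]
Then $|\dot I|\leq1$.
By \eqref{eq:taylor} and \eqref{eq:z}, $\dot W=-\dot I-160\theta_t\widetilde Z^4+O(\widetilde Z^{10})$ for small nonzero $\widetilde Z$.
Hence there is an absolute $z_*\in(0,1)$ such that
\begin{equation}\label{eq:inner}
-\dot I-C/W\leq\dot W\leq-\dot I\qquad\text{when }0<|\widetilde Z|\leq z_*.
\end{equation}
We take $\kappa_0$ so small that $\kappa_0|\omega'|\leq|u'|/4$ on $\{|z|\geq z_*\}$.
This set is then forward invariant for $\widetilde Z$, and on it
\begin{equation}\label{eq:outer}
\frac{\mathrm d}{\mathrm dt}D(\widetilde Z)\leq-c\min\{D(\widetilde Z),1\}.
\end{equation}
A particle thus leaves the barrier approximately when $I$ reaches $W_0$.

\begin{lem}\label{lem:release}
There are absolute constants $C,C_1$ with the following property.
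Suppose that $I$ is nondecreasing on $[0,t]$ and that $\Delta\geq C_1\sqrt{1+t}$.
Then, for $\phi\in\{\psi,\omega\}$,
\[
\bigl|\EE\phi(Z_t)-\phi(0)\PP(W_0>I(t)+2\Delta)\bigr|
\leq C\,\PP\bigl(I(t)-\Delta<W_0\leq I(t)+2\Delta\bigr)+C\,\frac{1+\EE|Z_0|}{\Delta}.
\]
\end{lem}

\begin{proof}
A particle with $Z_0=0$ does not move.
Suppose that $I(t)+2\Delta<W_0<\infty$.
For large $C_1$, we have $\Delta\geq z_*^{-4}$, and as long as $W\geq\Delta$, \eqref{eq:inner} gives
\[
W_r\geq W_0-I(t)-Ct/\Delta>\Delta,\qquad r\leq t.
\]
Thus $W_t\geq\Delta$ and $|Z_t|\leq2\Delta^{-1/4}$, so $|\phi(Z_t)-\phi(0)|\leq CZ_t^6\leq C/\Delta$.

Suppose instead that $W_0\leq I(t)-\Delta$.
Since $|\dot I|\leq1$, we have $t>\Delta$ and $W_0\leq I(t-\Delta)$.
The upper bound in \eqref{eq:inner} and the positivity of $W$ show that $|\widetilde Z|$ has reached $z_*$ by time $t-\Delta$.
On $[t-\Delta,t]$, the distance $D(\widetilde Z)$ is nonincreasing and at most $1+|Z_0|$.
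Integrating \eqref{eq:outer} gives $c\Delta\min\{D(\widetilde Z_t),1\}\leq1+|Z_0|$.
Since $\phi$ is bounded and Lipschitz and vanishes at $\pm1$, we obtain $|\phi(Z_t)|\leq C(1+|Z_0|)/\Delta$.

On the remaining event, use the boundedness of $\phi$.
\end{proof}

\subsection{From the residuals to the predictions}

The next lemma involves no dynamics.
It shows that a law with small force must align its $y_k$ coordinate with the phase of $S_k$.

\begin{lem}\label{lem:readout}
Let $\nu$ be a law, fix $k$, and set $\Gamma=\int|G^{y_k}|\dd\nu$.
Then
\begin{equation}\label{eq:eS}
|e_k-S_k|\leq C\Gamma+|e_k|/4.
\end{equation}
If $0<|S_k|\leq2$, then
\begin{equation}\label{eq:readout}
\bigl|f_k(\nu)-\cos(4\arg S_k)\bigr|\leq C_\kappa\frac{\Gamma}{|S_k|^2}+C\kappa+2\nu(y_k\notin A).
\end{equation}
Here $C$ is absolute and $C_\kappa$ depends only on $\kappa$.
\end{lem}

\begin{proof}
We drop the index $k$.
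By \eqref{eq:hprime}, $|\chi|\leq C|\nabla h|\leq C|G^y|+C\kappa|e|$.
Since $e-S=\int\chi\dd\nu$ and $\kappa\leq\kappa_0$, this gives \eqref{eq:eS}.

The left side of \eqref{eq:readout} is at most two, so we may assume $\Gamma\leq c|S|^2$ for a small absolute $c$.
Then \eqref{eq:eS} yields $|e-S|\leq|S|/2$.
The angular derivative of $h+\kappa\Re(\bar e\chi)$ is $-2\kappa\Im(\bar e\chi)$, and its modulus is at most $\varrho|G^y|$.
For $\varrho\geq2$, the force $|G^y|$ is bounded below and $\kappa|e\chi|$ is bounded above.
Therefore, everywhere,
\begin{equation}\label{eq:torque}
|\Im(\bar e\chi)|\leq C_\kappa|G^y|.
\end{equation}
Integration gives $|\Im(\bar eS)|\leq C_\kappa\Gamma$, and hence
\begin{equation}\label{eq:phase}
|\arg(e/S)|\leq C_\kappa\Gamma/|S|^2.
\end{equation}

Now let $y\in A$ and put $\upsilon=2\vartheta-\arg e$.
The radial force is $h'+\kappa|e|\chi_0'\cos\upsilon$.
By \eqref{eq:annulus} and \eqref{eq:torque},
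\[
|e||\cos\upsilon|\leq C_\kappa\bigl(|G^y|+|\chi_0|\bigr),\qquad
|e||\chi_0||\sin\upsilon|\leq C_\kappa|G^y|.
\]
Multiplying the first inequality by $|e||\sin\upsilon|$ and using the second gives $|e|^2|\sin2\upsilon|\leq C_\kappa|G^y|$.
Consequently,
\[
|\cos8\vartheta-\cos(4\arg e)|\leq|\exp(4i\upsilon)-1|=2|\sin2\upsilon|\leq C_\kappa|G^y|/|S|^2.
\]
On $A$ we also have $|\Psi_0(y)-\cos8\vartheta|\leq C|h'|\leq C(|G^y|+\kappa|e|)$.
Integrate these two bounds over $A$, use $|\Psi_0|\leq1$ outside $A$, and apply \eqref{eq:phase}.
\end{proof}

\section{Proof of the tracking theorem}\label{sec:tracking}

We treat Gaussian and empirical initial laws together.
For $q\geq0$, let $\mathcal I(q)$ be the set of laws $\nu'$ of the original position $X_0'=X_0/\sigma$ such that
\begin{gather}
\bigl|\nu'(|z_j|<r)-P(r)\bigr|\leq\delta_0P(r)\qquad\text{for all }j\text{ and all }r>0\text{ with }P(r)\geq q,\label{eq:I1}\\
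\int\Bigl(|x|+\sum_k|y_k|^{-1}\Bigr)\dd\nu'\leq2d.\label{eq:I2}
\end{gather}

\begin{prop}\label{prop:tracking}
For suitable choices of $\delta,\kappa,\delta_0,\sigma$, there is $c_0>0$ with the following property.
Let $s_*=c_0q^{-5}>1$, with $s_*=\infty$ if $q=0$.
Every solution with initial law in $\mathcal I(q)$ tracks $F$ on $[0,\log s_*)$, with $t_0=\sqrt\varepsilon/(4\kappa\sigma^6)$.
\end{prop}

\begin{proof}
Use the slow time $s=4\kappa\sigma^4t=t'/t_0$, and define
\[
R(s)=\int_0^sr_0\dd s',\qquad\zeta(s)=\int_0^sr_1\dd s',\qquad R_j=a_jR+\ell_j\cdot\zeta.
\]
For the coordinate $z_j$, the function $I$ of Lemma~\ref{lem:release} equals $\sigma^{-4}R_j$.
While $r_0>0$, the curve $p=\zeta/R$, with $p(0)=r_1(0)/r_0(0)$, is continuous.
We shall prove that for $0\leq s<s_*$,
\begin{equation}\label{eq:boot}
|r_0-\mm(R)|\leq2\delta\,\mm(R),\qquad|p|\leq1,\qquad|r_1-\mm(R)H(R,p)|\leq2\delta\,\mm(R).
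\end{equation}

\textit{Step 1: the reduced equation.}
Suppose that \eqref{eq:boot} holds on $[0,T]$.
In this step, constants depend only on $n$, $F$, and $p_0$.
Integrating the first bound gives $|\mathsf s(R)-s|\leq2\delta s$, and so
\begin{equation}\label{eq:sizes}
1+R\asymp(1+s)^{4/5},\qquad\mm(R)\asymp(1+s)^{-1/5}.
\end{equation}
It also shows that $\beta(R)=0$ for $s\leq1-5\delta$ and $\beta(R)=1$ for $s\geq1$.
For $s\leq1-5\delta$, we have $|r_1-p_0r_0|\leq5\delta r_0$, and hence $|p-p_0|\leq5\delta$.
For all $s\in(0,T]$, the relation $s\,\mm(R)/R=(1+O(\delta))/\gamma(R)$ gives
\begin{equation}\label{eq:reduced}
s\frac{\mathrm dp}{\mathrm ds}=\frac sR(r_1-pr_0)
=\frac{1-\beta(R)}{\gamma(R)}(p_0-p)+\beta(R)F(p)+O(\delta).
\end{equation}
For small $\delta$, the right side points strictly inward when $|p|=1$.
Thus $|p|<1$ on $[0,T]$.
If $T\geq1$, then $p=p_0+O(\delta)$ at $s=1$, and in the variable $\tau=\log s\geq0$,
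\begin{equation}\label{eq:ode}
\frac{\mathrm dp}{\mathrm d\tau}=F(p)+O(\delta).
\end{equation}

\textit{Step 2: closing the estimates.}
Let $T<s_*$ and continue to assume \eqref{eq:boot} on $[0,T]$.
Constants may now depend on the ridge functions and on $\kappa$, but not on $\sigma$, $\delta_0$, or $q$.
The choice of $\lambda$ gives
\[
\frac{\mathrm dR_j}{\mathrm ds}\geq a_j\mm(R)\bigl(1-2\delta-\lambda(B+2\delta)\bigr)>0,\qquad
\tfrac12a_jR\leq R_j\leq\tfrac32a_jR.
\]
We may therefore apply Lemma~\ref{lem:release} with $\Delta=\sigma^{-3}\sqrt{1+s}$, which exceeds $C_1\sqrt{1+t}$ for small $\sigma$.
By \eqref{eq:sizes},
\[
\sigma^4\Delta\leq C\sigma(1+R_j),\qquad\Delta^{-1}\leq C\sigma\,\mm(R).
\]

Let $R'$ be $R_j+2\sigma^4\Delta$ or $R_j-\sigma^4\Delta$.
By \eqref{eq:m},
\[
\mm(R')=(1+O(\sigma))\mm(R_j)\asymp(1+s)^{-1/5}.
\]
Since $1+s\leq2s_*$, this is at least $q$ if $c_0$ is small.
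For $R'>0$, the event $\{W_0>\sigma^{-4}R'\}$ says that the $z_j$ coordinate of $X_0'$ has modulus less than $(R')^{-1/4}$.
For $R'\leq0$, it has probability $1=\mm(R')$.
In both cases, \eqref{eq:I1} gives
\[
\PP(W_0>\sigma^{-4}R')=\bigl(1+O(\sigma+\delta_0)\bigr)\mm(R_j).
\]
Lemma~\ref{lem:release} and \eqref{eq:I2} now yield
\begin{equation}\label{eq:masses}
\left|\int\psi(z_j)\dd\nu_t-\mm(R_j)\right|+\left|\int\omega(z_j)\dd\nu_t\right|\leq C(\sigma+\delta_0)\mm(R).
\end{equation}

Observe that $\mm(R_j)=\mm(R)\mathsf K_{a_j,\ell_j}(R,p)$.
For small $\sigma$ and $\delta_0$, \eqref{eq:approx} and \eqref{eq:masses} improve the constant $2\delta$ in \eqref{eq:boot} to $3\delta/2$.
They also give
\begin{equation}\label{eq:signal}
|S-\mm(R)\widehat H(R,p)|\leq2\delta\,\mm(R).
\end{equation}
At $s=0$, all $R_j$ vanish and \eqref{eq:masses} requires no assumption.
Since $H(0,\cdot)=p_0$, all three bounds in \eqref{eq:boot} are strict at $s=0$.
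We have shown that they are strict at $T$ whenever they hold on $[0,T]$.
By continuity, \eqref{eq:boot} and its consequences hold on $[0,s_*)$.

\textit{Step 3: the predictions.}
Let $1\leq s<s_*$.
By \eqref{eq:signal},
\[
cs^{-1/5}\leq|S_k|\leq2,\qquad|\cos(4\arg S_k)-p_k|\leq C\delta,
\]
with $C$ absolute.
Lemma~\ref{lem:paths}(ii), \eqref{eq:I2}, and Markov's inequality give
\[
\nu_t(y_k\notin A)\leq\frac{C}{\sigma t}\leq C\sigma^3\leq\delta.
\]
Let $\mathcal N$ be the set of $\tau\in[0,\log s_*)$ for which $C_\kappa\|g_t\|_2>\delta|S_k|^2$ for some $k$.
Outside $\mathcal N$, Lemma~\ref{lem:readout} and $\kappa\leq\delta$ give $|f(\nu_t)-p|\leq C\delta$, where $C$ depends only on $n$.

On $\mathcal N$ we have $\|g_t\|_2^2\geq ce^{-4\tau/5}$, with $c$ independent of $\sigma$.
Since $\mathrm dt=e^\tau\mathrm d\tau/(4\kappa\sigma^4)$ and \eqref{eq:I2} bounds $Q(\nu_0)$, Lemma~\ref{lem:energy} gives
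\[
\int_{\mathcal N}e^{\tau/5}\dd\tau\leq C\sigma^4\int_0^\infty\|g_t\|_2^2\dd t\leq C\sigma^4.
\]
Choose $\delta$ so small that the errors in Step 1 and in the prediction are at most $\eta$.
The last bound makes $|\mathcal N|\leq\eta$ when $\sigma$ is chosen small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Infinite width.}
For the standard Gaussian law, the integral in \eqref{eq:I2} is at most $\sqrt d+n\sqrt{\pi/2}<2d$, so this law belongs to $\mathcal I(0)$.
The integral is continuous in the mean and covariance near $(0,I_d)$.
The ratio $\nu'(|z_j|<r)/P(r)$ tends to one uniformly in $r$ as these parameters tend to $(0,I_d)$, because the densities converge locally uniformly and the tails are uniformly small.
Nearby Gaussian laws therefore also belong to $\mathcal I(0)$, and Proposition~\ref{prop:tracking} gives tracking on $[0,\infty)$.

By \eqref{eq:boot}, \eqref{eq:sizes}, and \eqref{eq:signal}, the quantities $r_0,r_1,S$ tend to zero.
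Proposition~\ref{prop:HC}(b) gives $\|g_t\|_2\to0$, so $e\to0$ by \eqref{eq:eS}.
Since $R_j\to\infty$, \eqref{eq:inner} and \eqref{eq:outer} show that each $z_j$ coordinate tends to $\pm1$ almost surely, with $|Z_t|\leq|Z_0|+2$.
Dominated convergence gives $\EE u(Z_t)\to0$.
Likewise, Lemma~\ref{lem:paths}(ii) gives $\EE[h(Y_t);Y_t\notin A]\to0$, while $h\leq C|h'|\leq C(|G^{y_k}|+|e_k|)$ on $A$.
Hence $Q(\nu_t)\to0$.
As a functional with values in $[0,\infty]$, $Q$ is weakly lower semicontinuous, so it vanishes at every limit point.
This proves (i).

\textit{Fixed width.}
The function $Q_N(x_1,\dots,x_N)=Q(N^{-1}\sum_i\delta_{x_i})$ is analytic and coercive, and the force on particle $i$ is $N\nabla_{x_i}Q_N$.
By Proposition~\ref{prop:HC}(b), the positions are bounded, and $Q_N=q_\infty$ on their compact limit set.
The \L{}ojasiewicz inequality \cite{Loj} and a finite covering give $|Q_N-q_\infty|^\theta\leq C|\nabla Q_N|$ near this set, for some $\theta\in[1/2,1)$.
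As $V$ is bounded, \eqref{eq:weighted} holds with $\varphi(r)=Cr^{1-\theta}$.
Proposition~\ref{prop:HC}(c) proves (ii).

\textit{Large width.}
Let $P_N(r)$ be the fraction of the $N$ initial particles with $|z_j|<r$.
As $r$ decreases, $P_N(r)/P(r)$ is a martingale with mean one and variance at most $1/(NP(r))$.
By Doob's inequality and a union bound over $j$, condition \eqref{eq:I1} fails with probability at most $d/(\delta_0^2Nq)$.
Take $q=2d/(\alpha\delta_0^2N)$.
By the law of large numbers, \eqref{eq:I2} fails with probability at most $\alpha/2$ for large $N$.
Since $\log s_*=5\log N-C_\alpha$, Proposition~\ref{prop:tracking} proves (iii).
\end{proof}

\section{Proof of the logarithmic moment theorem}\label{sec:log}

We return to the original system \eqref{eq:adam}.
A particle with large $V_0$ barely moves before time $\rho_2^{-1}\log V_0$, but it continues to exert a force on the other particles.
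Both parts of the proof compare the mass of such particles with an integrable function of time.

\begin{proof}[Proof of Theorem~\ref{thm:log}\textup{(i)}]
On the event $\{|V_0|\leq e^{\rho_2t}\}$, every $V_{t,i}$ is at most $1+K^2$.
Markov's inequality therefore gives $\|g_t\|_2^2\leq C\mathcal B_t+Ct^{-a}$.
Together with \eqref{eq:PL} and Proposition~\ref{prop:HC}(d), this implies
\[
\mathcal E_t\leq-C\dot{\mathcal E}_t+Ct^{-a}
\]
for almost every large $t$.
Hence $\mathcal E_t\leq Ct^{-a}$.
Since $\|\dot X_t\|_2^2\leq\varepsilon^{-1/2}\mathcal A_t$, the Cauchy--Schwarz inequality gives
\[
\int_T^{2T}\|\dot X_t\|_2\dd t\leq C(T\mathcal E_T)^{1/2}\leq CT^{(1-a)/2}.
\]
Sum over dyadic values of $T$, and use the bound on $M$ for the initial interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}\textup{(ii)}]
Let $U$ be the even convex function with $U(0)=0$ and $U'(x)=2\min\{(x-1)_+,1\}$ for $x\geq0$.
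Set
\[
Q(\nu)=\int U\dd\nu+\frac12\iint\log\cosh(x-x')\,\nu(\mathrm dx)\nu(\mathrm dx'),
\]
with force $G(\nu,x)=U'(x)+\int\tanh(x-x')\,\nu(\mathrm dx')$.
The functions $U'$ and $\tanh$ are bounded and Lipschitz, and $U$ grows linearly, so Assumption~\ref{asmp:Q} holds with $K=3$.
The map $X\mapsto Q(\Law(X))$ is convex.
We consider initial positions in $\{-\frac12,\frac12\}$.

\textit{Step 1: the unweighted inequality.}
While $X_t\geq2$, we have $g_t\geq1$.
Since $M_t\geq-3$, the momentum becomes nonnegative within time $\rho_1^{-1}\log4$ of entering this region.
The speed is at most $3/\sqrt\varepsilon$, and the same argument applies on the left.
Hence $|X_t|$ is bounded by a deterministic constant.

Let $x_*$ be the point of $[-1,1]$ closest to $\EE X_t$.
On bounded sets, $\log\cosh x\geq cx^2$ and $U(x)\geq c(|x|-1)_+^2$.
Jensen's inequality gives the first bound below, and convexity together with $Q(\delta_{x_*})=0$ gives the second:
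\[
c\|X_t-x_*\|_2^2\leq Q(\nu_t)\leq\EE[g_t(X_t-x_*)].
\]
Therefore $Q(\nu_t)\leq C\|g_t\|_2^2$.
By Proposition~\ref{prop:HC}(b), $q_\infty=0$, \eqref{eq:PL} holds, and $\operatorname{Var}(X_t)\to0$.

\textit{Step 2: the effect of a one-sided tail.}
Suppose that $X_0=1/2$ on $\{V_0>\ell\}$ for some $\ell$.
We claim that $\EE X_t>1/4$ at arbitrarily large times.
If not, the vanishing variance gives $c,t_1>0$ such that
\begin{equation}\label{eq:pull}
G(\nu_t,x)\geq c\qquad\text{for }x\geq3/8,\ t\geq t_1.
\end{equation}
Let $\Lambda=(48/\rho_2)^2$ and $T=\rho_2^{-1}\log\max\{V_0/\Lambda,1\}$.
By hypothesis, $\EE T=\infty$.
For $t<T$ we have $V_t\geq\Lambda e^{\rho_2(T-t)}$, and hence
\[
|X_t-X_0|\leq\frac{6}{\rho_2\sqrt\Lambda}=\frac18.
\]
For large $t$, the event $\{T>t\}$ is contained in $\{V_0>\ell\}$.
On this event, \eqref{eq:pull} and the momentum equation give $M_t\geq c/2$ once $t$ exceeds a deterministic time.

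For $t\geq T$ we have $V_t\leq\Lambda+9$.
Proposition~\ref{prop:HC}(d), followed by integration of the equation for $V$, gives
\begin{equation}\label{eq:thawed}
\EE\int_T^\infty g_t^2\dd t\leq C\int_0^\infty\mathcal B_t\dd t<\infty,\qquad
\EE\int_T^\infty V_t\dd t\leq\frac{\Lambda+9}{\rho_2}+\EE\int_T^\infty g_t^2\dd t<\infty.
\end{equation}

Set $b_t=1-\sqrt{\varepsilon/(V_t+\varepsilon)}$.
The interaction force has mean zero, so
\[
\frac{\mathrm d}{\mathrm dt}\EE\left[\sqrt\varepsilon X_t-\frac{M_t}{\rho_1}\right]=\EE[b_tM_t]-\EE U'(X_t).
\]
On $\{T>t\}$, the factor $b_t$ is bounded below by a positive constant and $U'(X_t)=0$.
On $\{T\leq t\}$, we have $|b_tM_t|\leq CV_t$, and \eqref{eq:pull} gives $U'(X_t)\leq2\cdot\mathbf 1_{\{X_t>1\}}\leq Cg_t^2$.
For large $t$, the derivative is therefore at least
\[
c\,\PP(T>t)-C\,\EE\bigl[(V_t+g_t^2)\mathbf 1_{\{T\leq t\}}\bigr].
\]
Its time integral is infinite by \eqref{eq:thawed} and $\EE T=\infty$.
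This contradicts the boundedness of $X$ and $M$, and proves the claim.
By symmetry, the claim also holds with the signs reversed.

\textit{Step 3: alternating the tail.}
The drift of \eqref{eq:adam} is Lipschitz in the state and the position law when the momentum is bounded.
For two solutions with the same $V_0$, Gronwall's inequality gives
\[
\EE|X_t-X_t'|\leq e^{Lt}\EE|X_0-X_0'|,
\]
where $L$ depends only on $\rho_1,\rho_2,\varepsilon$.

Set $\ell_0=-1$.
Given $\ell_0<\dots<\ell_k$, let $X_0^{(k)}$ equal $(-1)^j/2$ on $\{\ell_j<V_0\leq\ell_{j+1}\}$ for $j<k$, and $(-1)^k/2$ on $\{V_0>\ell_k\}$.
Step 2 gives $T_k\geq k$ with $(-1)^k\EE X^{(k)}_{T_k}>1/4$.
Choose $\ell_{k+1}>\ell_k+1$ so that $e^{LT_k}\PP(V_0>\ell_{k+1})\leq1/8$.

The limit $X_0=\lim_kX_0^{(k)}$ agrees with $X_0^{(k)}$ on $\{V_0\leq\ell_{k+1}\}$.
Its solution therefore satisfies $(-1)^k\EE X_{T_k}\geq1/8$ for every $k$.
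Since the positions are uniformly bounded, $\nu_t$ has no weak limit.
\end{proof}

\appendix

\section{Proof of the approximation lemma}\label{sec:density}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $\varpi$ be a finite signed measure on $[0,\infty]\times\BB$ that annihilates every $\mathsf K_{a,\ell}$ with $|\ell|\leq\lambda a$.
Its total mass is zero because $\mathsf K_{1,0}=1$.
By the Hahn--Banach and Riesz theorems, it suffices to show that $\varpi$ is carried by $\{R=0\}$.

Write $\mathsf k(R,a)=\mathsf K_{a,0}(R,p)$, so that $\mathsf K_{a,\ell}(R,p)=\mathsf k(R,a+\ell\cdot p)$.
By \eqref{eq:m}, each derivative of $\mathsf k$ in $a$ is bounded uniformly in $R$ and locally uniformly in $a>0$.
We may thus differentiate under the integral.
For a multi-index $\alpha$, applying $\partial_\ell^\alpha$ at $\ell=0$ shows that the derivative of order $|\alpha|$ of
\[
\Theta_\alpha(a)=\int p^\alpha\,\mathsf k(R,a)\dd\varpi
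\]
vanishes on $(0,\infty)$.
Hence $\Theta_\alpha$ is a polynomial.
It is bounded for $a\geq1$, where $0\leq\mathsf k\leq1$, so it is constant.

Put $x=R^{-1/4}\in[0,\infty]$ and $a=v^{-4}$.
Then $\mathsf k=P(vx)/P(x)$, with values $v$ at $x=0$ and $1$ at $x=\infty$.
Differentiating $\Theta_\alpha$ in $v$ at $v^2=2+2j$ gives
\[
\int p^\alpha e^{-jx^2}\,\frac{xe^{-x^2}}{P(x)}\dd\varpi=0,\qquad j=0,1,2,\dots.
\]
The weight $xe^{-x^2}/P(x)$ extends continuously to $[0,\infty]$ and vanishes only at $x=\infty$.
Polynomials in $p$ and $e^{-x^2}$ are dense in the continuous functions by the Stone--Weierstrass theorem.
The weighted measure is therefore zero, so $\varpi$ is carried by $\{x=\infty\}=\{R=0\}$.
\end{proof}

\end{document}
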